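# A Short Proof of Valid Inference with Many Weak Instruments and Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main result of Yap (2024): with many weak instruments and heterogeneous treatment effects, the jackknife score statistic is asymptotically normal, and its leave-three-out variance estimator is unbiased and consistent. I first show that any weighted sum of leave-three-out residual vectors is controlled by the marginal sums of its weights. The resulting moment inequality handles all five terms of the variance estimator and yields unbiasedness, consistency, and a finite-sample error bound together. The high-level sparsity conditions in the original theorem turn out to be unnecessary.

## 1 Introduction

Judge designs and saturated instrumental variable (IV) specifications often have only a few observations per instrument. The instruments may also be weak, and different instruments may identify different treatment effects. Yap (2024) (Y24) proposes a test for this setting that divides a jackknife Lagrange Multiplier (LM) statistic by a leave-three-out (L3O) standard error. Its validity is established in two theorems: the statistic is jointly normal with two companion statistics in large samples, and the L3O variance estimator is unbiased and consistent.

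The second theorem is the hard one. The estimator is a quartic polynomial in the data whose coefficients come from a different regression for each triple of observations. Y24 controls it through twelve variance bounds (Lemmas 4–6 there), which are verified by further case analysis under high-level conditions on sums of products of matrix entries.

In this paper, I replace those bounds with one inequality. Section 2 describes the two obstacles to a short proof and how each is removed. Section 3 states both theorems for the statistics, estimator, and general asymmetric weighting matrix of Y24. No assumption is added, and the only part of Y24's Assumption 3 that I retain is that the regression means are bounded. Appendix A contains complete proofs. They use no lemma from Y24 and no existing central limit theorem (CLT).

The paper relates to two strands of literature. First, it builds on work on leave-out variance estimation. Kline, Saggio, and Sølvsten (2020) estimate individual error variances by leaving one observation out. Anatolyev and Sølvsten (2023) (AS23) introduce L3O estimation and prove consistency under primitive conditions for a single regression. The construction and the reason it is unbiased are due to AS23 and Y24. The closest recent work is Kolesár, Min, Wang, and Zhang (2026), who give primitive conditions for two regressions with clustered data, so the possibility of primitive conditions is not new here. They describe their argument as resting on a new representation of the L3O projection matrix and a decomposition of sums of products of two such matrices. The contribution here is a proof in which products of two L3O projections never have to be analyzed. Unlike them, I treat only independent observations, as Y24 does.

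Second, the paper uses ideas from the literature on normal approximation of quadratic forms (e.g., de Jong, 1987). Y24 extends a CLT of Evdokimov and Kolesár (2018) by a martingale argument. I use the characteristic function version of Stein's method (Stein, 1972; Tikhomirov, 1980), with a reduction to a variance bound in the spirit of Chatterjee (2008). The method is standard, and its advantage here is that it reuses the lemmas needed for variance estimation. Lemma 1 is also standard, being a consequence of the decomposition in Hoeffding (1948) and Efron and Stein (1981). To my knowledge, Lemmas 3 and 4 and their application are new.

## 2 Challenges in the Conventional Proof

This section is informal, and the proofs do not rely on it. Every term of the L3O estimator has the form

$$
\sum_i\sum_{j\ne i}\sum_{k\ne i} y_{ijk}\,U_i\,\hat u_{i,-ijk},
$$

where $U_i$ is an observed variable and the weight $y_{ijk}$ depends on observations $j$ and $k$. The residual $\hat u_{i,-ijk}$ estimates an error $u_i$ from a regression that omits $i,j,k$. The aim is to replace $U_i\hat u_{i,-ijk}$ with $E[U_iu_i]$.

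### 2.1 Issue with Overlapping Samples

With five cases per judge, $\hat u_{i,-ijk}-u_i$ is minus an average of at most four other errors, so it does not vanish. These estimation errors must average out across overlapping regressions. A direct variance calculation involves eight indices and a case for each way they can coincide.

I instead collect the total estimation error as $\sum_l u_lB_l$. Because of the leave-out construction, $B_l$ does not involve observation $l$. Lemma 1 then bounds the second moment by a multiple of $E\|B\|^2$, with no enumeration of cases.

### 2.2 Issue with Signed Weights

Outside block designs, the rows of a projection matrix have bounded sums of squares but may have large sums of absolute values. Bounding $B$ term by term therefore loses essential cancellation.

I split each residual into the leave-one-out residual, the effect of omitting $j$, the effect of omitting $k$, and an interaction. Each of the first three pieces is free of at least one index, so the weights can be summed over that index with their signs intact. The interaction is small enough for the Cauchy–Schwarz inequality. This is Lemma 3.

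## 3 Valid Inference

### 3.1 Setting: Model and Asymptotic Distribution

Let $Q=(Z,W)$ be the matrix of $K$ instruments and the covariates, with rows $Q_i'$ for $i=1,\dots,n$. The analysis conditions on $Q$. The outcome and treatment vectors are

$$
Y=R_Y+\zeta,\qquad X=R+\eta,
$$

where $R_Y$ and $R$ are nonrandom vectors in the column space of $Q$. The pairs $(\zeta_i,\eta_i)$ are independent across $i$ and have mean zero.

Let $G$ be a nonrandom $n\times n$ matrix, not necessarily symmetric. Its diagonal is never used, so set $G_{ii}=0$. The estimand and estimator are

$$
\beta=\frac{R_Y'GR}{R'GR},\qquad \hat\beta=\frac{Y'GX}{X'GX}.
$$

For a hypothesized value $\beta_0$, let $e=Y-X\beta_0=R_\Delta+\nu$, where $R_\Delta=R_Y-R\beta_0$ and $\nu=\zeta-\eta\beta_0$. The statistics of interest are

$$
T=(T_{AR},T_{LM},T_{FS})'=K^{-1/2}\,(e'Ge,\ e'GX,\ X'GX)'.
$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $C$ is a finite constant, independent of $n$, whose value may change between uses.

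Stack $v_i=(\nu_i,\eta_i)'$ into $v\in\mathbb R^{2n}$. Its variance $\Omega$ is block diagonal with blocks $\Omega_i$. For a unit vector $c\in\mathbb R^3$, direct expansion gives

$$
T_c:=\sqrt K\,c'(T-E[T])=s'v+\tfrac12v'Hv, \tag{1}
$$

where $s$ and the symmetric matrix $H$ have blocks

$$
s_i=\begin{pmatrix}\big(c_1(G+G')R_\Delta+c_2GR\big)_i\\ \big(c_3(G+G')R+c_2G'R_\Delta\big)_i\end{pmatrix},\qquad
H_{ij}=G_{ij}\Lambda+G_{ji}\Lambda',\qquad
\Lambda=\begin{pmatrix}c_1&c_2\\0&c_3\end{pmatrix}.
$$

In particular, $H_{ii}=0$. With $r_n=\|GR\|^2+\|GR_\Delta\|^2+\|G\|_F^2$, Assumption 1 of Y24 reads as follows.

**Assumption 1.**

(a) $E[\eta_i^4]+E[\nu_i^4]\le C$ for all $i$.

(b) $E[\eta_i^2]$, $E[\nu_i^2]$, and $1-|\mathrm{corr}(\nu_i,\eta_i)|$ are at least $1/C$ for all $i$.

(c) $\|s\|^2+\mathrm{Var}(\tfrac12v'Hv)\ge r_n/C$ for every unit vector $c$.

(d) $r_n^{-2}\sum_ix_i^4\to0$ for each $x\in\{GR,\ GR_\Delta,\ G'R,\ G'R_\Delta\}$.

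(e) $(\|G_LG_L'\|_F+\|G_UG_U'\|_F)/r_n\to0$, where $G_L$ and $G_U$ are the strictly lower and upper triangular parts of $G$.

Y24 states (c) for nonzero $c$. Its left side is homogeneous of degree two in $c$, so I have made the necessary normalization explicit.

**Theorem 1.** *Suppose Assumption 1 holds and $\beta=\beta_0$. Then $\hat\beta-\beta=T_{LM}/T_{FS}$ and, with $V=\mathrm{Var}(T)$,*

$$
V^{-1/2}\begin{pmatrix}T_{AR}-R_\Delta'GR_\Delta/\sqrt K\\ T_{LM}\\ T_{FS}-R'GR/\sqrt K\end{pmatrix}\xrightarrow{d}N(0,I_3).
$$

### 3.2 Variance Estimation

The test requires an estimate of $V_{LM}=\mathrm{Var}(e'GX)$. Let $M=I-Q(Q'Q)^{-1}Q'$, and let $M_{SS}$ be its principal submatrix on an index set $S$. Let $\hat\tau_{-ijk}$ and $\hat\tau_{\Delta,-ijk}$ be the coefficients from regressing $X$ and $e$ on $Q$ without the observations in $\{i,j,k\}$. Define

$$
\hat\eta_{i,-ijk}=X_i-Q_i'\hat\tau_{-ijk},\qquad
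\hat\nu_{i,-ijk}=e_i-Q_i'\hat\tau_{\Delta,-ijk},\qquad
\check M_{jk,-ij}=\frac{M_{ii}M_{jk}-M_{ij}M_{ik}}{M_{ii}M_{jj}-M_{ij}^2}.
$$

When $k=j$, only two observations are omitted, and I write $\hat\eta_{i,-ij}$. Abbreviate $\sum_i\sum_{j\ne i}\sum_{k\ne i}$ as $\sum^*$. The L3O estimator is $\hat V_{LM}=A_1+\dots+A_5$, where

$$
\begin{aligned}
A_1&=\textstyle\sum^* G_{ij}X_j\,G_{ik}X_k\;e_i\hat\nu_{i,-ijk},\\
A_2&=2\textstyle\sum^* G_{ij}X_j\,G_{ki}e_k\;e_i\hat\eta_{i,-ijk},\\
A_3&=\textstyle\sum^* G_{ji}e_j\,G_{ki}e_k\;X_i\hat\eta_{i,-ijk},\\
A_4&=-\textstyle\sum^* G_{ij}^2X_j\,\check M_{jk,-ij}X_k\;e_i\hat\nu_{i,-ijk},\\
A_5&=-\textstyle\sum^* G_{ij}G_{ji}e_j\,\check M_{jk,-ij}X_k\;e_i\hat\eta_{i,-ijk}.
\end{aligned}
$$

These are the five terms in Y24, with the names of $i$ and $j$ exchanged in the last two.

**Assumption 2.**

(a) $Q$ has full column rank after any three rows are deleted.

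(b) There is a constant $\delta>0$ such that $\det M_{SS}\ge\delta$ whenever $|S|=3$.

**Assumption 3.** $|R_i|+|R_{\Delta i}|\le C$ for all $i$.

Assumption 2 is that of Y24, who denotes the determinant by $D_{ijk}$ and requires $\max D_{ijk}^{-1}=O_P(1)$. With $Q$ conditioned on, this is (b). Assumption 3 is the last clause of Y24's Assumption 3(a). I do not impose the other three clauses of that part, or parts (b)–(d).

**Theorem 2.** *Suppose Assumptions 1–3 hold. Then $E[\hat V_{LM}]=V_{LM}$ and*

$$
E\left[\left(\frac{\hat V_{LM}}{V_{LM}}-1\right)^2\right]\le C\,\frac{\max_i\{(GR)_i^2+(G'R_\Delta)_i^2\}+\|G\|^2}{V_{LM}}\longrightarrow0. \tag{2}
$$

*In particular, $\hat V_{LM}/V_{LM}\xrightarrow{p}1$.*

By Slutsky's theorem, the two results give $KT_{LM}^2/\hat V_{LM}\xrightarrow{d}\chi^2_1$ under the null, so the test has correct asymptotic size.

**Remark 1.** Unbiasedness and the inequality in (2) hold in finite samples, whether or not $\beta=\beta_0$. The constant depends only on the bounds in Assumptions 1(a), 1(b), 2(b), and 3. Assumption 1(c)–(e) is used only to make the right side vanish.

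## 4 Conclusion

The consistency of the L3O estimator follows from two facts. Its estimation error is a sum of conditionally centered terms of bounded degree, and the effects of omitting two further observations from a regression are additive up to a square-summable interaction. These facts hold in every design that satisfies the determinant condition. Researchers who apply the test of Y24 therefore need not verify its sparsity conditions.

## Appendix A Main Proofs

Two elementary lemmas serve both theorems. Let $E_l$ denote integration over $v_l$ with the other observations held fixed.

**Lemma 1.** *Suppose each of $f_1,\dots,f_n$ is a sum of square-integrable functions that each depend on at most four observations, and $E_lf_l=0$. Then $E[(\sum_lf_l)^2]\le4\sum_lE[f_l^2]$.*

*Proof.* By independence, the $E_l$ are commuting orthogonal projections on $L^2$. Hence the operators $\Pi_S=\prod_{l\in S}(I-E_l)\prod_{l\notin S}E_l$, for $S\subseteq\{1,\dots,n\}$, are mutually orthogonal projections that sum to the identity. The hypotheses give $\Pi_Sf_l=0$ unless $l\in S$ and $|S|\le4$. Thus

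$$
E\Big[\Big(\sum_lf_l\Big)^2\Big]=\sum_{|S|\le4}E\Big[\Big(\sum_{l\in S}\Pi_Sf_l\Big)^2\Big]\le4\sum_l\sum_SE[(\Pi_Sf_l)^2]=4\sum_lE[f_l^2].\qquad\square
$$

The terms $s_i'v_i$ and $v_i'H_{ij}v_j$, $i<j$, that make up (1) are uncorrelated, so

$$
\sigma^2:=\mathrm{Var}(T_c)=s'\Omega s+\Gamma,\qquad \Gamma:=\mathrm{Var}(\tfrac12v'Hv)=\tfrac12\mathrm{tr}(H\Omega H\Omega). \tag{3}
$$

Define

$$
\rho_i=\|s_i\|^2+\sum_j\|H_{ij}\|_F^2,\qquad \kappa=\frac{\max_i\|s_i\|^2+\|H\|^2}{\sigma^2}.
$$

**Lemma 2.** *Under Assumption 1(a)–(b), uniformly in $c$:*

*(a) $E[(a+w'v)^4]\le C(a^2+\|w\|^2)^2$ for nonrandom $a\in\mathbb R$ and $w\in\mathbb R^{2n}$.*

*(b) $\sum_i\rho_i\le C\sigma^2$ and $\max_i\rho_i\le2\kappa\sigma^2$. Hence $\sum_i\rho_i^2\le C\kappa\sigma^4$.*

*(c) $\mathrm{Var}\big((s+\theta Hv)'\Omega(s+Hv)\big)\le C\kappa\sigma^4$ for $\theta\in[0,1]$.*

*(d) If the rest of Assumption 1 also holds, then $\sigma^2\ge r_n/C$ and $\kappa\to0$.*

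*Proof.* The eigenvalues of $\Omega$ lie in $[1/C,C]$.

(a) By independence, $E[(w'v)^4]\le\sum_iE[(w_i'v_i)^4]+3(w'\Omega w)^2\le C\|w\|^4$.

(b) By (3), $\sum_i\rho_i=\|s\|^2+\|H\|_F^2\le C\sigma^2$. The bound on $\rho_i$ holds because each row of $H$ has length at most $\|H\|$.

(c) Up to an additive constant, the variable is $(1+\theta)s'\Omega Hv+\theta v'Nv$, where $N=H\Omega H$. The linear part has variance at most $C\|H\|^2\|s\|^2$. The terms $v_i'N_{ij}v_j$, $i\le j$, are uncorrelated, so $\mathrm{Var}(v'Nv)\le C\|N\|_F^2\le C\|H\|^2\|H\|_F^2$. Now use (b) and $\|H\|^2\le\kappa\sigma^2$.

(d) Assumption 1(c) and (3) give $\sigma^2\ge r_n/C$. Assumption 1(d) gives $\max_i\|s_i\|^2=o(r_n)$. Since $H=G\otimes\Lambda+G'\otimes\Lambda'$ and $\|\Lambda\|\le1$, Assumption 1(e) gives

$$
\|H\|\le2\|G\|\le2\|G_LG_L'\|_F^{1/2}+2\|G_UG_U'\|_F^{1/2}=o(\sqrt{r_n}).\qquad\square
$$

**Proof of Theorem 1.** Under the null, $\hat\beta-\beta=e'GX/X'GX=T_{LM}/T_{FS}$. Since $G$ has zero diagonal, $\sqrt KE[T]=(R_\Delta'GR_\Delta,\ R_\Delta'GR,\ R'GR)'$. The middle entry is zero by the definition of $\beta$.

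Fix $n$ and $c$. Dividing $s$ and $H$ by $\sigma$ leaves $\kappa$ unchanged, so take $\sigma=1$. Let

$$
p=s+\tfrac12Hv,\qquad q=s+Hv,\qquad \xi_j=v_j'p_j,\qquad\psi_j=v_j'q_j,\qquad J=\sum_j\xi_j\psi_j.
$$

Then $T_c=\sum_j\xi_j$, and none of $p_j$, $q_j$, $T_c-\psi_j$ depends on $v_j$. Therefore

$$
E[\xi_jf(T_c-\psi_j)]=0 \tag{4}
$$

for $f(x)=x$ and for $f(x)=\exp(\mathrm itx)$. The first choice gives $E[J]=E[T_c^2]=1$.

Lemma 2(a) gives $E\|p_j\|^4+E\|q_j\|^4\le C\rho_j^2$. In the decomposition

$$
J=p'\Omega q+\sum_jp_j'(v_jv_j'-\Omega_j)q_j,
$$

apply Lemma 2(c) to the first term and Lemma 1 to the sum. Together with Lemma 2(b), this yields $\mathrm{Var}(J)\le C\kappa+C\sum_j\rho_j^2\le C\kappa$. The same moment bounds give $\sum_jE[|\xi_j|\psi_j^2]\le C\sum_j\rho_j^{3/2}\le C\sqrt\kappa$.

Let $\varphi$ be the characteristic function of $T_c$. The second choice in (4) gives

$$
\varphi'(t)=\mathrm i\sum_jE\big[\xi_j\exp(\mathrm itT_c)\{1-\exp(-\mathrm it\psi_j)\}\big].
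$$

Since $|1-\exp(-\mathrm ix)-\mathrm ix|\le x^2/2$,

$$
|\varphi'(t)+t\varphi(t)|\le|t|\,E|J-1|+\frac{t^2}2\sum_jE[|\xi_j|\psi_j^2]\le C(|t|+t^2)\sqrt\kappa.
$$

Integrating the derivative of $\exp(t^2/2)\varphi(t)$ from $0$ to $t$ yields

$$
|\varphi(t)-\exp(-t^2/2)|\le C(1+|t|)\sqrt\kappa.
$$

By Lemma 2(d), $V$ is nonsingular and this bound vanishes uniformly in $c$. For any unit vector $a\in\mathbb R^3$, the variable $a'V^{-1/2}(T-E[T])$ equals $T_c/\sigma$ with $c=V^{-1/2}a/\|V^{-1/2}a\|$. Lévy's continuity theorem completes the proof. $\square$

The proof of Theorem 2 uses the usual deletion formula for least squares (cf. AS23), which I derive in the form needed. The eigenvalues of $M_{SS}$ lie in $[0,1]$, so Assumption 2(b) makes all of them at least $\delta$ when $|S|=3$. The bound passes to principal submatrices. Hence

$$
\|x\|\le\delta^{-1}\|(Mx)_S\|\quad\text{if $x\in\mathbb R^n$ is supported on $S$ and $|S|\le3$.} \tag{5}
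$$

Let $\iota_i$ be the $i$th coordinate vector. For $j,k\ne i$, possibly equal, let $b_{ijk}$ be the unique vector supported on $S=\{i,j,k\}$ such that

$$
Mb_{ijk}\ \text{ agrees with }\ \iota_i\ \text{ on }S. \tag{6}
$$

Define $b_{ij}$ and $b_i$ in the same way with $S=\{i,j\}$ and $S=\{i\}$. All these vectors have length at most $1/\delta$. Solving (6) gives $b_i=\iota_i/M_{ii}$ and $(Mb_{ji})_k=\check M_{jk,-ij}$.

Regress any $x\in\mathbb R^n$ on $Q$ using only the observations outside $S$. Split the resulting $n$ residuals into a vector $x^{\rm in}$ supported on $S$ and a vector $x^{\rm out}$ supported off $S$. The normal equations say $Q'x^{\rm out}=0$, so $Mx=Mx^{\rm in}+x^{\rm out}$. Multiplying by $b_{ijk}'$ and using (6) gives $b_{ijk}'Mx=x_i^{\rm in}$. Since $MR=MR_\Delta=0$,

$$
\hat u_{i,-ijk}=u'Mb_{ijk}\qquad\text{for }u\in\{\eta,\nu\}. \tag{7}
$$

Let a subscript $+$ in place of an index denote summation over that index. For a vector $x$ and a matrix $y$, define the norms

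$$
\|x\|_+^2=x_+^2+\sum_jx_j^2,\qquad \|y\|_+^2=y_{++}^2+\sum_jy_{j+}^2+\sum_ky_{+k}^2+\sum_{j,k}y_{jk}^2.
$$

They satisfy $\|xw'\|_+=\|x\|_+\|w\|_+$. For an array $(z_{ijk})_{j,k\ne i}$, let $z_i$ be the matrix with entries $z_{ijk}$ and with zeros in row and column $i$.

**Lemma 3.** *Under Assumption 2, every real array satisfies*

$$
\big\|\textstyle\sum^*z_{ijk}b_{ijk}\big\|^2\le C\sum_i\|z_i\|_+^2,
$$

*where $C$ depends only on $\delta$.*

*Proof.* Set $d_{ij}=b_{ij}-b_i$ and $d_{ijk}=b_{ijk}-b_{ij}-b_{ik}+b_i$. Then $b_{ijk}=b_i+d_{ij}+d_{ik}+d_{ijk}$, so

$$
{\sum}^*z_{ijk}b_{ijk}=\sum_iz_{i++}b_i+\sum_i\sum_{j\ne i}z_{ij+}d_{ij}+\sum_i\sum_{k\ne i}z_{i+k}d_{ik}+{\sum}^*z_{ijk}d_{ijk}. \tag{8}
$$

By (6), the entries of $Md_{ij}$ at $i$ and $j$ are $0$ and $-M_{ij}/M_{ii}$. Thus (5) gives

$$
\|d_{ij}\|^2\le CM_{ij}^2.
$$

Similarly, the entries of $Md_{ijk}$ at $i$, $j$, and $k$ are $0$, $-(Md_{ik})_j$, and $-(Md_{ij})_k$, including when $j=k$. Because $d_{ik}$ is supported on $\{i,k\}$, we have $(Md_{ik})_j^2\le(M_{ij}^2+M_{jk}^2)\|d_{ik}\|^2$, and likewise with $j$ and $k$ exchanged. Thus (5) gives

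$$
\|d_{ijk}\|^2\le C\,(M_{ij}^2M_{ik}^2+M_{ij}^2M_{jk}^2+M_{ik}^2M_{jk}^2).
$$

Let $(x_t)$ be any of the families $(b_i)$, $(d_{ij})$, $(d_{ijk})$, indexed by tuples $t$. Each $x_t$ is supported on the indices in $t$. Since $M$ is symmetric and $\sum_jM_{ij}^2=M_{ii}\le1$, the bounds above give $\sum_{t\ni l}\|x_t\|^2\le C$ for every $l$. For any scalars $a_t$, the Cauchy–Schwarz inequality in each coordinate then yields

$$
\Big\|\sum_ta_tx_t\Big\|^2\le\sum_l\Big(\sum_{t\ni l}a_t^2\Big)\Big(\sum_{t\ni l}\|x_t\|^2\Big)\le3C\sum_ta_t^2.
$$

Apply this to the four sums in (8). $\square$

**Lemma 4.** *Suppose Assumptions 1(a), 2, and 3 hold. Let $U\in\{X,e\}$ and $u\in\{\eta,\nu\}$, and let each $y_{ijk}$, for $j,k\ne i$, be a square-integrable function of $(v_j,v_k)$. Then*

$$
{\sum}^*y_{ijk}U_i\hat u_{i,-ijk}-\sum_iy_{i++}E[U_iu_i]
$$

*has mean zero and second moment at most $C\sum_iE\|y_i\|_+^2$.*

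*Proof.* By (7), the difference equals $\sum_lf_l$, where

$$
f_l=y_{l++}\big(U_lu_l-E[U_lu_l]\big)+u_lB_l,\qquad B={\sum}^*U_iy_{ijk}\,(Mb_{ijk}-\iota_i).
$$

By (6), a triple containing $l$ contributes nothing to $B_l$. Hence neither $B_l$ nor $y_{l++}$ depends on $v_l$. It follows that $E_lf_l=0$ and $E[f_l^2]\le CE[y_{l++}^2+B_l^2]$.

Since $\|M\|\le1$, Lemma 3 with $z_i=U_iy_i$ gives

$$
\|B\|^2\le2\Big\|{\sum}^*U_iy_{ijk}b_{ijk}\Big\|^2+2\sum_iU_i^2y_{i++}^2\le C\sum_iU_i^2\|y_i\|_+^2.
$$

As $U_i$ is independent of $y_i$, we obtain $\sum_lE[f_l^2]\le C\sum_iE\|y_i\|_+^2$. Every summand of $f_l$ involves at most four observations, so Lemma 1 finishes the proof. $\square$

**Proof of Theorem 2.** Take $c=(0,1,0)'$. Then $\sigma^2=V_{LM}$, $\|H\|=\|G\|$, and

$$
(s+Hv)_i=\begin{pmatrix}(GX)_i\\(G'e)_i\end{pmatrix},\qquad
\rho_i=(GR)_i^2+(G'R_\Delta)_i^2+\sum_j(G_{ij}^2+G_{ji}^2).
$$

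The ratio on the right of (2) is $\kappa$, which vanishes by Lemma 2(d). Write $F_1\approx F_2$ when $F_1-F_2$ has mean zero and second moment at most $C\kappa\sigma^4$. A fixed number of such relations can be added or chained, and the theorem is the statement $\hat V_{LM}\approx\sigma^2$.

**Bounding the Weights.** Define the vectors

$$
g_i=(G_{ij}X_j)_j,\qquad h_i=(G_{ji}e_j)_j,\qquad m_{ij}=(\check M_{jk,-ij}X_k)_k,
$$

all of which have a zero in position $i$. Each term of $\hat V_{LM}$ has the form in Lemma 4:

| Term | $U$ | $u$ | $y_i$ |
|---|---|---|---|
| $A_1$ | $e$ | $\nu$ | $g_ig_i'$ |
| $A_2$ | $e$ | $\eta$ | $2g_ih_i'$ |
| $A_3$ | $X$ | $\eta$ | $h_ih_i'$ |
| $A_4$ | $e$ | $\nu$ | $-\sum_{j\ne i}G_{ij}^2X_j\,\iota_jm_{ij}'$ |
| $A_5$ | $e$ | $\eta$ | $-\sum_{j\ne i}G_{ij}G_{ji}e_j\,\iota_jm_{ij}'$ |

For nonrandom $w\in\mathbb R^n$ and $U\in\{X,e\}$, Lemma 2(a) and the inequality $(\sum_jw_j^2U_j^2)^2\le\|w\|^2\sum_jw_j^2U_j^4$ give

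$$
E\|(w_jU_j)_j\|_+^4\le C\big((w'E[U])^2+\|w\|^2\big)^2.
$$

Therefore $E\|g_i\|_+^4+E\|h_i\|_+^4\le C\rho_i^2$. Also $E\|m_{ij}\|_+^4\le C$, because $w=Mb_{ji}$ has $w'R=0$ and $\|w\|\le1/\delta$.

It follows that $(E\|y_i\|_+^2)^{1/2}\le C\rho_i$ in every row of the table. For the first three rows, use $\|xw'\|_+=\|x\|_+\|w\|_+$ and Cauchy–Schwarz. For the last two, apply Minkowski's inequality over $j$ and then the same argument, which gives the bound $C\sum_j(G_{ij}^2+G_{ji}^2)\le C\rho_i$.

**Replacing the Residuals.** Since $\sum_i\rho_i^2\le C\kappa\sigma^4$, Lemma 4 applied to the first three rows gives

$$
\begin{aligned}
A_1+A_2+A_3&\approx\sum_i\Big(E[\nu_i^2](GX)_i^2+2E[\nu_i\eta_i](GX)_i(G'e)_i+E[\eta_i^2](G'e)_i^2\Big)\\
&=(s+Hv)'\Omega(s+Hv)\\
&\approx s'\Omega s+2\Gamma.
\end{aligned}
$$

The last step replaces the quadratic form with its mean, using Lemma 2(c).

The entries of $m_{ij}$ sum to $\hat\eta_{j,-ij}$. Hence Lemma 4 applied to the last two rows gives

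$$
A_4+A_5\approx-\sum_j\sum_{i\ne j}\Big(G_{ij}^2E[\nu_i^2]\,X_j\hat\eta_{j,-ij}+G_{ij}G_{ji}E[\nu_i\eta_i]\,e_j\hat\eta_{j,-ij}\Big).
$$

Both sums on the right again have the form in Lemma 4, now with outer index $j$ and nonrandom diagonal weight matrices. These matrices satisfy $\|y_j\|_+\le2\sum_i|y_{jii}|\le C\rho_j$. A second application therefore gives

$$
A_4+A_5\approx-\sum_j\sum_{i\ne j}\Big(G_{ij}^2E[\nu_i^2]E[\eta_j^2]+G_{ij}G_{ji}E[\nu_i\eta_i]E[\nu_j\eta_j]\Big)=-\mathrm{Var}(\nu'G\eta)=-\Gamma.
$$

Adding the two parts and using (3), $\hat V_{LM}\approx s'\Omega s+\Gamma=\sigma^2$. $\square$
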